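\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\QT}{\widetilde{\mathbb Q}}
\newcommand{\dc}{d_{\rm cond}}

\begin{document}

\title{Whitenings determine the states of typical colorings\\ above the freezing threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Parisi conjectured that the clusters, or pure states, of the colorings of a random graph are labelled by their extremal directional whitenings. He also asked how hard it is to recover a coloring from a whitening. We treat both problems for typical colorings at every degree above the freezing threshold. The results hold for all $q\ge3$ in the planted model, and for a uniformly random $q$-coloring of $G(N,d/N)$ below the condensation threshold (a non-empty range for all $q\ge14$). The colorings compatible with the whitening form a single pure state, with exponential decay of correlations. Almost all of them are connected by moves of $O(\ln N)$ nodes, their entropy is given by the Bethe formula, and one of them can be found from the whitening in time $N^{1+o(1)}$. The threshold is sharp: in an interval just below it the decay of correlations fails.
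\end{abstract}

\section{Introduction}

According to the cavity method, the legal colorings of a random graph of large enough degree split into many clusters, and each cluster behaves as a pure state \cite{MPWZ,ZK}. A cluster is a global object, while the method works with local equations. Parisi \cite{Parisi} proposed an explicit link between the two. One starts from a coloring and repeatedly erases whatever is not forced by the neighbors. The result, the extremal directional whitening, solves the zero temperature local equilibrium equations. He conjectured that whitenings and pure states correspond one to one, and he asked how difficult it is to go back from a whitening to a legal coloring. The analogous objects for satisfiability were later studied under the name of cores \cite{MMW}.

One half of this picture is well understood: a non-trivial whitening confines the solutions \cite{ART,ACO}. For coloring, Molloy \cite{Molloy} located the degree $d_f$ at which a typical coloring acquires a positive density of frozen nodes, as predicted in \cite{ZK,Sem}. He proved that nearly all of these nodes can be changed only by a move of linear size.

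The other half is the claim that the whitening loses nothing, so that the colorings which share it form \emph{one} state. This is not automatic. When the frozen nodes are fixed, a list coloring problem remains on the white nodes. Near $d_f$ its graph has a giant component, and it could be clustered and hard in its turn.

To our knowledge the inside of the frozen states has been described only when they have a special structure. For random linear equations the clusters are affine spaces \cite{IKKM,AMxor}. For coloring, Bapst et al.\ \cite{BCHRV} computed the size of the clusters for large $q$ and for $d$ within a bounded distance of $(2q-1)\ln q$, about twice $d_f$, where the remaining problem falls apart into small pieces. The recent theorem of Wang, Yin, Yu and Zhang \cite{WYYZ} that almost all solutions of random $k$-SAT are connected concerns large $k$ and densities below the clustering transition.

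Here we prove the second half for typical colorings, down to $d_f$ itself. We obtain the decay of correlations inside a whitening, the connectivity of almost all its colorings, their entropy, and a nearly linear algorithm that finds one of them. This is done for every $q\ge3$ and $d>d_f$ in the planted model, and hence for $G(N,d/N)$ when $d_f<d<\dc$, where $\dc$ is the condensation threshold. We also show that the decay of correlations fails just below $d_f$. On the Poisson tree this extends to all $q\ge3$ the separation of reconstruction from freezing that Sly and Zhang \cite{SZ} proved for large $q$.

The proof has two main steps. The van den Berg--Kesten inequality lets us replace the white nodes by a model with independent lists. In that model we compare free and fixed boundary conditions through a Bhattacharyya coefficient. This kind of comparison is due to Abbe, Cornacchia, Gu and Polyanskiy \cite{ACGP}, and Gu and Polyanskiy \cite{GP} extended it to Potts models. Their Bhattacharyya criterion assumes $d>(q-1)^2$, which is beyond $\dc$. The new ingredients are a concavity inequality (Lemma~\ref{concave}) and a proof that the stability of the frozen nodes forces the soft fields to contract (Lemma~\ref{rate}).

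\section{Whitening a random coloring}

\subsection{Frozen nodes and lists}

Let $\sigma$ be a legal $q$-coloring of a finite graph $G$. For every ordered pair of adjacent nodes put $w(i|k)=\sigma_i$. Make $w(i|k)$ white whenever the messages $w(j|i)$, $j\ne k$, show fewer than $q-1$ non-white colors, and continue as long as possible. The final $w$ is the extremal directional whitening of \cite{Parisi}; we call it the \emph{whitening} of $\sigma$. Its non-white messages form the largest family $\mathcal M$ of ordered pairs with the following property: for each $(i|k)\in\mathcal M$ and each color $c\ne\sigma_i$ there is $(j|i)\in\mathcal M$ with $j\ne k$ and $\sigma_j=c$.

A node is \emph{frozen} if its incoming messages show $q-1$ non-white colors, and \emph{white} otherwise. Let $F$ and $W$ be the sets of frozen and white nodes, and let $H=G[W]$. The \emph{list} $L_i$ is the set of colors that do not appear on the frozen neighbors of $i$. All these objects can be read from $G$ and $w$.

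Call a set $U$ of nodes \emph{closed} if, for any two colors, no component of the subgraph induced by the nodes of $U$ with these colors is a tree.

\begin{lemma}\label{closed}
$F$ is the largest closed set, and $|L_i|\ge2$ if and only if $i$ is white. The whitening is determined by $G$, $F$ and the colors on $F$.
\end{lemma}

\begin{proof}
Only frozen nodes send non-white messages. Let $i\in F$ and $c\ne\sigma_i$. Following such messages backwards from $i$ gives an infinite non-backtracking walk in $F$ with colors $\sigma_i$ and $c$. So $F$ is closed.

Let $U$ be closed. In each of its two-colored components choose a spanning unicyclic subgraph, and orient it so that all out-degrees are one. This gives each $i\in U$ a neighbor $\phi(i,c)\in U$ of each color $c\ne\sigma_i$, and no edge is used twice. The pairs $(\phi(i,c)|i)$ have the property that defines $\mathcal M$. So $U\subseteq F$.

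If $j\in F$ is adjacent to a white node $i$, then $w(i|j)$ is white, and therefore $w(j|i)=\sigma_j$. Hence $i$ sees at most $q-2$ colors in $F$. A frozen node sees $q-1$. Finally, the property that defines $\mathcal M$ involves only the colors of the senders, which lie in $F$.
\end{proof}

Let $\Omega$ be the set of legal colorings that agree with $\sigma$ on $F$. We identify them with the list colorings of $(H,L)$ and write $\mu$ for the uniform measure on $\Omega$. Let $\Omega^*\subseteq\Omega$ be the set of colorings whose whitening is exactly $w$. This set too depends only on $(H,L)$. Indeed, by Lemma~\ref{closed}, $\tau\in\Omega^*$ if and only if every non-empty $U\subseteq W$ has, for some two colors, a two-colored tree component all of whose lists contain both colors.

For $i\in W$ consider the uniform list coloring of the ball of radius $r$ around $i$ in $H$, and let $\psi_i^r$ be its marginal at $i$. When the ball is a tree, this is the output of $r$ rounds of belief propagation. For $\tau\in\Omega$ let $\chi_i^r(\tau)$ be the same marginal with the nodes at distance $r$ colored as in $\tau$. It is the conditional law of the color of $i$ under $\mu$, given all the colors at distance at least $r$. The influence of distant nodes is measured by
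\[
\Delta_r(\tau)=\frac1{|W|}\sum_{i\in W}\|\chi_i^r(\tau)-\psi_i^r\|_1 .
\]

\subsection{Random graphs}

Fix $q\ge3$ and $d>0$, and put $\lambda=d/(q-1)$. We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

In the \emph{uniform model}, $G=G(N,d/N)$ and $\sigma$ is a uniformly random legal coloring of $G$. In the \emph{planted model} $\PP$, the colors $\sigma_i$ are independent and uniform, and nodes of different colors are joined independently with probability $p=q\lambda/N$.

Let $Z(G)$ be the number of legal colorings and $M$ the number of edges. Coja-Oghlan, Kapetanopoulos and M\"uller \cite[Theorem 1.3]{CKM}, extending \cite{BCE}, proved that for $d<\dc$
\begin{equation}\label{ckm}
\frac{Z(G(N,d/N))}{q^N(1-1/q)^M}\quad\text{converges in law to a strictly positive limit.}
\end{equation}
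There are at most $(1-1/q)N^2/2$ pairs of nodes of different colors. So, for $M\le dN$, the probability of $(G,\sigma)$ in the uniform model is at most $Cq^N(1-1/q)^M/Z(G)$ times its planted probability. Thus, for $d<\dc$, whatever holds w.h.p.\ in the planted model holds w.h.p.\ in the uniform model.

The freezing threshold of typical colorings, also called the rigidity threshold, is
\[
d_f=\min_{\alpha>0}\frac{(q-1)\alpha}{(1-e^{-\alpha})^{q-1}} .
\]
One has $\dc\ge2(q-1)\ln(q-1)$ \cite{AN,BCE}, and the choice $\alpha=\ln(4q-4)$ shows that $d_f<\dc$ for $q\ge14$. For large $q$, $d_f\sim q\ln q$ and $\dc\sim2q\ln q$.

Put $x_0=1$ and $x_{r+1}=(1-e^{-\lambda x_r})^{q-1}$. Then $x_r$ decreases to the largest fixed point $x$, which is positive exactly when $d\ge d_f$. The planted graph converges locally to the tree in which a node has a Poisson$(\lambda)$ number of children of each other color. On this tree a message survives $r$ parallel rounds of whitening with probability $x_r$. So w.h.p.\ each color has at most $(x+o(1))N/q$ frozen nodes.

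For $q\ge3$ and $d>d_f$, Molloy \cite{Molloy} proved that the planted graph w.h.p.\ contains a set of $(x+o(1))N$ nodes, the Kempe core, whose two-colored subgraphs are connected and contain cycles. This set is closed. Hence w.h.p.
\begin{equation}\label{size}
|F\cap\sigma^{-1}(c)|=(x+o(1))N/q\qquad\text{for every color }c.
\end{equation}
For $d\ge d_f$ we shall use the numbers
\[
s=e^{-\lambda x},\qquad \kappa=ds(1-s)^{q-2},\qquad K=(1-s)^{-(q-2)},\qquad \varrho=\frac{q-2}{q-1}.
\]

\begin{lemma}\label{numbers}
If $d\ge d_f$, then $K<7/5$, $(q-2)s/(1-s)<2/5$ and $\kappa\le1$. If $d>d_f$, then $\kappa<1$.
\end{lemma}

\begin{proof}
The function minimized in the definition of $d_f$ decreases up to the positive root $\alpha_q$ of $e^\alpha-1=(q-1)\alpha$, and then increases. So $\alpha=\lambda x\ge\alpha_q$, strictly if $d>d_f$. Since $\kappa=(q-1)\alpha/(e^\alpha-1)$, the claims on $\kappa$ follow.

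Put $v=s/(1-s)\le1/((q-1)\alpha_q)$, so that $K=(1+v)^{q-2}$. We have $\alpha_q>y$ whenever $e^y<1+(q-1)y$. From $e^{1.25}<3.5$ we get $K<1.4$ for $q=3$. From $e^{1.9}<6.7$ we get $K<(6.7/5.7)^2<1.4$ for $q=4$. For $q\ge5$ take $y=3\varrho$. The inequality $e^{3\varrho}<3q-5$ is checked directly for $5\le q\le8$, and follows from $e^3<22$ for $q\ge9$. It gives $K<e^{1/3}<1.4$. Finally $(q-2)v\le K-1$.
\end{proof}

\subsection{The theorems}

To state the entropy formula we need the local limit of $(H,L)$. A \emph{white list} for the color $a$ contains $a$, contains each other color independently with probability $s$, and is conditioned to have at least two elements. The conditioning has probability $1-x$. In the \emph{white tree} $T_\nu$ the root has a uniform color, each node has a Poisson$(\nu)$ number of children of each other color, and each node has an independent white list for its color. The relevant value of $\nu$ is $\nu_*=\lambda(1-x)$.

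Let $\psi$ be the conditional law of the color of the root, given the tree and all the lists. For a child $k$ of the root let $\psi_k$ be the same quantity for the subtree of $k$. With $L$ the list of the root, put
\begin{align*}
\mathcal V(\nu)&=\E\ln\sum_{c\in L}\prod_k\big(1-\psi_k(c)\big),\\
\mathcal E(\nu)&=\frac{(q-1)\nu}2\,\E\ln\Big(1-\sum_c\psi'(c)\psi''(c)\Big),
\end{align*}
where $\psi',\psi''$ come from independent trees whose roots have colors $1$ and $2$. The Bethe entropy of a state and the corresponding complexity are
\[
S=(1-x)\big(\mathcal V(\nu_*)-\mathcal E(\nu_*)\big),\qquad
\Sigma=\ln q+\frac d2\ln\Big(1-\frac1q\Big)-S .
\]

In the following theorems $q\ge3$, and $(G,\sigma)$ is drawn either from the planted model, or from the uniform model with $d<\dc$. In (A)--(D) we assume $d>d_f$. Constants depend only on $q$ and $d$.

\medskip\noindent{\bf Theorem (A).} {\it There are $C$ and $\gamma<1$ such that, for every fixed $r\ge1$, w.h.p.\ both $\Delta_r(\sigma)$ and the average of $\Delta_r$ over $\Omega$ are at most $C\gamma^r$. Moreover $|\Omega|/|\Omega^*|$ is bounded in probability.}

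\medskip\noindent{\bf Theorem (B).} {\it W.h.p.\ all but a fraction $o(1)$ of $\Omega$, and of $\Omega^*$, can be reached from $\sigma$ by a path in $\Omega$ whose steps change at most $C\ln N$ nodes.}

\medskip\noindent{\bf Theorem (C).} {\it Both $N^{-1}\ln|\Omega|$ and $N^{-1}\ln|\Omega^*|$ converge to $S$ in probability. In the uniform model, for fixed $0<\varepsilon<1$, w.h.p.\ the least number of whitenings that account for a fraction $1-\varepsilon$ of the legal colorings is $\exp(N\Sigma+o(N))$.}

\medskip\noindent{\bf Theorem (D).} {\it A randomized algorithm, given only $G$ and $w$, w.h.p.\ finds a coloring in $\Omega$ in time $N^{1+o(1)}$.}

\medskip\noindent{\bf Theorem (E).} {\it There is $d_0<d_f$ such that the following holds for $d_0<d<d_f$. W.h.p.\ $|F|=o(N)$, and there is $c_0>0$ such that, for every fixed $r\ge1$, w.h.p.\ $\Delta_r(\sigma)\ge c_0$.}

\medskip
Theorem (A) says that a typical whitening defines a pure state: once it is known, the colors of all the distant nodes carry almost no further information. By Theorem (E) this property is lost exactly at $d_f$. By the remark after (\ref{ckm}), the statements about $(G,\sigma)$ need to be proved only in the planted model.

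\section{Removing the frozen nodes}

The set $F$ depends on the whole graph, so the law of $(H,L)$ is not obvious. We compare it with a simpler law $\QQ$. Under $\QQ$ the $N$ colors are independent and uniform. The list $L_i$ contains $\sigma_i$, and contains each other color independently with probability $s$. We put $W=\{i:|L_i|\ge2\}$, and form $H$ by joining nodes of $W$ of different colors independently with probability $p$.

\begin{lemma}\label{compare}
Let $d>d_f$. A property of $(\sigma,L,H)$ that holds w.h.p.\ under $\QQ$ holds w.h.p.\ under $\PP$.
\end{lemma}

\begin{proof}
We discard three events, whose probabilities are arbitrarily small when constants $C_1,C_2,C_3$ are chosen large in this order. First, condition on a coloring $\sigma$ whose class sizes satisfy $|N_c-N/q|\le C_1\sqrt N$.

Fix an outcome $(L,H)$. It determines $F$, the numbers $n_c=|F\cap\sigma^{-1}(c)|$, and $s_c=(1-p)^{n_c}$. Under $\PP$ the outcome requires three independent events: $F$ is closed, the edges between $F$ and $W$ produce the given lists on $W$, and $G[W]=H$.

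If $F$ is closed, the increasing events ``$i$ has a neighbor of color $c$ in $F$'', for $i\in F$ and $c\ne\sigma_i$, occur on pairwise distinct edges. This was shown in the proof of Lemma~\ref{closed}. By the van den Berg--Kesten inequality \cite{BK}, the probability of such a disjoint occurrence is at most the product $\prod_{i\in F}\prod_{c\ne\sigma_i}(1-s_c)$. Therefore
\begin{equation}\label{bk}
\PP(L,H\mid\sigma)\le\QQ_{\bf n}(L,H\mid\sigma),
\end{equation}
where ${\bf n}=(n_c)$, and $\QQ_{\bf n}$ is defined as $\QQ$, except that the color $c$ enters a list with probability $s_c$.

Let $\delta=\max_c|n_c-xN/q|$. By (\ref{size}) we may assume $\delta=o(N)$. Under $\QQ_{\bf n}$ the numbers of one-element lists in the $q$ classes are independent binomial variables, with means $N_a\prod_{c\ne a}(1-s_c)$. The partial derivatives of each mean with respect to the $n_c$ are non-negative and add up to $\kappa+o(1)$. So each mean is within $(\kappa+o(1))\delta+O(\sqrt N)$ of $xN/q$, and some $n_a$ is at least $(1-\kappa-o(1))\delta-O(\sqrt N)$ away from the corresponding mean. As $\kappa<1$, the probability $\varpi({\bf n})$ that the binomial variables equal $\bf n$ satisfies
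\[
\varpi({\bf n})\le CN^{-q/2}e^{-c_0\delta^2/N}.
\]
Hence $\sum_{\bf n}\varpi({\bf n})=O(1)$, and by (\ref{bk}) we may discard the outcomes with $\delta>C_2\sqrt N$. For the others, $s_c=s+O(N^{-1/2})$.

Let $k_c$ be the number of nodes with $\sigma_i\ne c$ and $c\in L_i$. Under $\QQ_{\bf n}$, given a set $F$ with class sizes $\bf n$, the lists are independent. So $k_c$ has variance at most $N$ and mean $s(N-N_c)+O(\sqrt N)$. By Chebyshev's inequality, (\ref{bk}) and $\sum\varpi=O(1)$, we may discard the outcomes in which some $|k_c-s(N-N_c)|$ exceeds $C_3\sqrt N$. For the remaining outcomes a Taylor expansion gives
\[
\frac{\QQ_{\bf n}(L,H\mid\sigma)}{\QQ(L,H\mid\sigma)}
=\prod_c\Big(\frac{s_c}s\Big)^{k_c}\Big(\frac{1-s_c}{1-s}\Big)^{N-N_c-k_c}=O(1).\qedhere
\]
\end{proof}

Given $W$, the white part of $\QQ$ is the following \emph{list model}, which we still denote by $\QQ$. There are $n$ nodes with independent uniform colors and independent white lists, and nodes of different colors are joined with probability $p$. In our case $n/N\to1-x$ and $np/q\to\nu_*$ in probability. We shall study the list model whenever $np/q\to\nu\in(0,\nu_*]$. It then converges locally in probability to $T_\nu$.

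The probability of a white list does not depend on which of its elements is the true color. So, given $(H,L)$, the law of $\sigma$ on $\Omega$ is proportional to $e^X$, where
\[
X=\tfrac12|\ln(1-p)|\sum_c\big(|\sigma^{-1}(c)|-n/q\big)^2
\]
accounts for the absent edges. Let $\QT$ be the probability measure proportional to $e^{-X}\QQ$. Under $\QT$ the coloring $\sigma$ is exactly uniform on $\Omega$. By Hoeffding's inequality $\QQ(X>t)\le Ce^{-c_0t}$, and for any event $\mathcal B$ we have $\QQ(\mathcal B)\le\QQ(X>t)+e^t\QT(\mathcal B)$. It follows that
\begin{equation}\label{tilt}
\QT(\mathcal B)\le C\,\QQ(\mathcal B),\qquad \QQ(\mathcal B)\le C\,\QT(\mathcal B)^{c_0},
\end{equation}
uniformly for bounded $np$ and $p\le1/2$.

This already proves the last claim of Theorem (A). For any sequence $\varepsilon_N\to0$, the event that $\sigma\in\Omega^*$ and $|\Omega^*|<\varepsilon_N|\Omega|$ has $\QT$-probability at most $\varepsilon_N$. So its $\PP$-probability tends to zero, and under $\PP$ we always have $\sigma\in\Omega^*$.

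\section{Forgetting the boundary}

\subsection{A scalar recursion}

Fix $0<\nu\le\nu_*$. On $T_\nu$ let $\psi^r$ be the conditional law of the color of the root, given the tree and the lists down to depth $r$. Let $\chi^r$ be its conditional law when the colors at depth $r$ are given too. All list colorings of the observed tree are equally likely, so these are the quantities of Section 2.1. The sequence $\psi^r$ is a martingale with limit $\psi$, and $\psi^r$ is a conditional expectation of $\chi^r$.

For a probability vector $\pi$ on the colors write $u_a=1-\pi_a$, and define
\[
R(\pi)=\sum_{a\ne b}\sqrt{\pi_a\pi_b},\qquad
D(\pi)=\sum_{a<b}(\sqrt{u_a}-\sqrt{u_b})^2=(q-1)^2-\sum_{a\ne b}\sqrt{u_au_b}.
\]
Let $\pi^r$ be either $\psi^r$ or $\chi^r$. Then $\pi^{r+1}(c)$ is proportional to ${\bf 1}_{c\in L}Y_c$, where $Y_c=\prod_k(1-\pi^r_k(c))$ and $k$ runs over the children of the root. Given the color of the root, $L$ and $Y$ are independent.

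Let $\E_a$ be the expectation given that the root has color $a$. By Bayes' rule, $\E_af(\pi^r)=q\,\E[\pi^r_af(\pi^r)]$ for $f\geq 0$ finite on $\{\pi_a>0\}$. For $b\ne a$ put $B_r=\E_a\sqrt{Y_b/Y_a}$. The exponential formula for Poisson processes and the symmetry of the colors give, with $u=1-\pi^r$,
\begin{equation}\label{B}
\ln B_r=\nu\sum_{c\ne a}\E_c\Big[\sqrt{u_b/u_a}-1\Big]
=\nu q\,\E\big[\sqrt{u_au_b}-u_a\big]=-\frac\nu{q-1}\E D(\pi^r).
\end{equation}
Bayes' rule also gives
\begin{equation}\label{RL}
\E\big[R(\pi^{r+1})\mid L\big]=(|L|-1)B_r .
\end{equation}
Put $\theta=\nu\,\E(|L|-1)=\nu(q-1)s/(1-x)$. By Lemma~\ref{numbers}, $\theta\le ds=K\kappa<7/5$. With $z_r=\nu\,\E R(\psi^r)$ and $z'_r=\nu\,\E R(\chi^r)$ we obtain
\begin{equation}\label{rec}
z_{r+1}=\theta\exp\Big(-\frac{\nu\,\E D(\psi^r)}{q-1}\Big),\qquad
z'_{r+1}=\theta\exp\Big(-\frac{\nu\,\E D(\chi^r)}{q-1}\Big).
\end{equation}

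\subsection{Two inequalities}

The first inequality controls differences of $\E D$ by differences of $\E R$.

\begin{lemma}\label{concave}
For $q\ge3$ the functions $R(\pi)+\frac12\|\pi\|_2^2$ and $(q-1)R(\pi)+D(\pi)$ are concave on the simplex.
\end{lemma}

\begin{proof}
By continuity it is enough to work in the interior. Differentiate along a line with direction $(\pi_a\xi_a)_a$, where $\sum_a\pi_a\xi_a=0$. For affine $f,g$ one has $(\sqrt{fg})''=-\frac14\sqrt{fg}\,(f'/f-g'/g)^2$. Hence
\[
R''=-\frac12\sum_{c<e}\sqrt{\pi_c\pi_e}\,(\xi_c-\xi_e)^2,\qquad
D''=\frac12\sum_{a<b}\sqrt{u_au_b}\,(\bar\xi_a-\bar\xi_b)^2,
\]
where $\bar\xi_a=\sum_{c\ne a}\pi_c\xi_c/u_a$. Since $\sqrt{\pi_c\pi_e}\ge2\pi_c\pi_e$, we have $-R''\ge\sum_a\pi_a\xi_a^2\ge\sum_a(\pi_a\xi_a)^2$. This proves the first claim.

For the second, write
\[
\bar\xi_a-\bar\xi_b=\sum_{c\ne a}\sum_{e\ne b}\frac{\pi_c\pi_e}{u_au_b}(\xi_c-\xi_e).
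\]
The terms with $c,e\notin\{a,b\}$ cancel. One term remains for each pair $\{c,e\}$ that meets $\{a,b\}$, and their total weight is $\omega_{ab}=1-(1-\pi_a-\pi_b)^2/(u_au_b)$. By the Cauchy--Schwarz inequality it is enough to prove that, for each pair $\{c,e\}$,
\begin{equation}\label{sumT}
\sum_{\{a,b\}\text{ meets }\{c,e\}}t_{ab}\le q-1,\qquad\text{where }
t_{ab}=\omega_{ab}\sqrt{\frac{\pi_c\pi_e}{u_au_b}} .
\end{equation}
We claim that $t_{ab}\le m$, where $m=\pi_a+\pi_b$. Note that $u_au_b=1-m+\pi_a\pi_b$ and $\pi_a\pi_b\le m^2/4$. If $\{a,b\}=\{c,e\}$, this gives $t_{ab}\le m/(2-m)\le m$.

Otherwise, say $c=a$ and $e\notin\{a,b\}$, so that $\pi_c\le m$ and $\pi_e\le1-m$. With $y=(1-m)/(u_au_b)\le1$ we have
\[
t_{ab}\le\sqrt{my}\;\omega_{ab},\qquad \omega_{ab}=1-(1-m)y=m+y\pi_a\pi_b .
\]
If $m\ge2/3$, the function $\sqrt y\,(1-(1-m)y)$ increases on $[0,1]$, so $t_{ab}\le m^{3/2}$. If $m\le2/3$, then $\omega_{ab}\le7m/6$, so $t_{ab}\le\frac76\sqrt{2/3}\,m<m$. This proves the claim. The sum in (\ref{sumT}) is therefore at most $(q-1)(\pi_c+\pi_e)+2(1-\pi_c-\pi_e)\le q-1$.
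\end{proof}

By Jensen's inequality, $z_r\ge z_r'$ and
\[
\frac\nu{q-1}\big(\E D(\chi^r)-\E D(\psi^r)\big)\le z_r-z_r' .
\]
So (\ref{rec}) gives $z'_{r+1}\ge z_{r+1}e^{-(z_r-z_r')}$, and hence
\begin{equation}\label{contract}
0\le z_{r+1}-z'_{r+1}\le z_{r+1}\,(z_r-z'_r).
\end{equation}
The sequence $z_r$ decreases, because $R$ is concave and $\psi^r$ is a martingale. The second inequality shows that (\ref{contract}) is eventually a contraction.

\begin{lemma}\label{rate}
$\lim_r z_r<1$.
\end{lemma}

\begin{proof}
Take $\pi^r=\psi^r$. Then $B_r=z_{r+1}/\theta$ decreases to a limit $B\in(0,1]$, and we must show that $\theta B<1$. We bound $\E D$ from below by keeping only the short lists.

Let $h(t)=(\sqrt{1+t}-1)^2$, which is convex and increasing for $t\ge0$. If $\pi$ is supported on two colors, direct substitution gives
\[
\frac{D(\pi)}{q-1}=1-R(\pi)+\varrho\,h(R(\pi)).
\]
Also $\nu\Pr(|L|=2)=\theta/K$. Apply (\ref{B}) at level $r+1$, use (\ref{RL}) and Jensen's inequality, and let $r\to\infty$. This gives
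\begin{equation}\label{two}
-\ln B\ge\frac\theta K\big(1-B+\varrho\,h(B)\big).
\end{equation}

For $q=3$ we also use the lists of size three. Order the colors so that $\pi_1\ge\pi_2\ge\pi_3$. Since $\pi_2\le1/2$, we have $(\sqrt{\pi_1}+\sqrt{\pi_3})^2\ge1/2$ and $(\sqrt{u_1}+\sqrt{u_3})^2\le3$. As $u_3-u_1=\pi_1-\pi_3$, it follows that
\[
D\ge\tfrac32(\sqrt{u_3}-\sqrt{u_1})^2\ge\tfrac14(\sqrt{\pi_1}-\sqrt{\pi_3})^2
\ge\tfrac18\sum_{a<b}(\sqrt{\pi_a}-\sqrt{\pi_b})^2=\tfrac18(2-R).
\]
Here $\nu\Pr(|L|=3)=\theta s/2$, so we may add $\theta s(1-B)/16$ to the right side of (\ref{two}). Now $1/K=1-s$, the resulting bound decreases with $s$, and $s<2/7$. Thus, for $q=3$,
\begin{equation}\label{g}
-\ln B\ge\tfrac57\,\theta\,g(B),\qquad\text{where } g(B)=\tfrac{41}{40}(1-B)+\tfrac12h(B).
\end{equation}

Suppose that $\theta B\ge1$. Then $B>5/7$ and $h(B)>0.095$, so $h(B)/6\ge(1-B)/40$. For $q\ge4$ we have $\varrho\ge2/3$, and (\ref{two}) implies (\ref{g}) in this case too. Multiplying (\ref{g}) by $B$ we get $\Gamma(B)\le0$, where $\Gamma(t)=t\ln t+\frac57g(t)$. But $\Gamma$ is convex, and
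\[
\ln\tfrac75<0.337,\qquad g(\tfrac57)>0.340,\qquad g'(\tfrac57)>-0.907 .
\]
So $\Gamma(5/7)>0$ and $\Gamma'(5/7)>0.663-0.648>0$. Hence $\Gamma>0$ on $[5/7,1]$, a contradiction.
\end{proof}

\subsection{Above and below the threshold}

\begin{proof}[Proof of Theorem (A)]
By the first claim of Lemma~\ref{concave}, $\E\|\chi^r-\psi^r\|_2^2\le2(z_r-z_r')/\nu$. By (\ref{contract}) and Lemma~\ref{rate} this decays exponentially in $r$.

In the list model, local convergence shows that $\Delta_r(\sigma)\to\E\|\chi^r-\psi^r\|_1$ in probability. By (\ref{tilt}) the same holds under $\QT$. There $\sigma$ is uniform on $\Omega$, so the average of the bounded function $\Delta_r$ over $\Omega$ has the same limit. We return to the planted model by (\ref{tilt}) and Lemma~\ref{compare}.
\end{proof}

We record a consequence for the list model with $np/q\to\nu\in(0,\nu_*]$. Choose $k$ nodes $i_1,\dots,i_k$ uniformly at random. W.h.p.\ their mutual distances exceed $r$. The conditional law under $\mu$ of the color of $i_j$, given the colors of the previous nodes, is then an average of $\chi^r_{i_j}$. So their joint marginal satisfies
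\begin{equation}\label{factor}
\E\,\big\|\mu_{i_1,\dots,i_k}-\psi^r_{i_1}\otimes\dots\otimes\psi^r_{i_k}\big\|_1\le Ck\gamma^r+o(1),
\end{equation}
where $C$ and $\gamma<1$ may depend on $\nu$.

\begin{proof}[Proof of Theorem (E)]
Consider the local limit of the whole planted graph, without lists. Let $\chi^r$ now be the law of the color of the root given the tree and the colors at depth $r$, and let $\zeta_r=\lambda\,\E R(\chi^r)$. The derivation of (\ref{rec}) gives
\[
\ln\zeta_{r+1}-\zeta_r=\ln d-\frac\lambda{q-1}\,\E\big[D(\chi^r)+(q-1)R(\chi^r)\big].
\]
The sequence $\chi^r$ is a reverse martingale. By Lemma~\ref{concave}, $\zeta_r$ increases to a limit $\zeta>0$, and $\ln\zeta_{r+1}-\zeta_r$ does not increase.

We first check that $\zeta<1$ at $d=d_f$. Call a child of the root fixed if its $\chi^r$ is a point mass, which has probability $x_r$. The colors absent from the fixed children form a list $L$. It contains the color of the root, and each other color independently with probability $s_r=e^{-\lambda x_r}\to s$. Define $Y$ and $B_r$ using only the children that are not fixed. Given the color of the root, $L$ and $Y$ are independent. So (\ref{RL}) holds, $\zeta_{r+1}=ds_rB_r$, and
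\[
-\ln B_{r+1}=\frac\lambda{q-1}\,\E\big[D(\chi^{r+1});\,|L|\ge2\big].
\]
Put $\theta=ds<7/5$. Then $B_r\to\zeta/\theta$ and $\lambda\Pr(|L|=2)\to\theta/K$, and for $q=3$ also $\lambda\Pr(|L|=3)\to\theta s/2$. The proof of Lemma~\ref{rate} applies and gives $\zeta<1$.

Thus $\ln\zeta-\zeta<-1$, and for some $r$ we have $\zeta_r<1$ and $\ln\zeta_{r+1}-\zeta_r<-1$. These quantities involve a bounded depth and are continuous in $d$. So the two inequalities persist on an interval $(d_0,d_f)$, with $d_0>1$. There $\zeta_{j+1}\le e^{\zeta_j-1}$ for all $j\ge r$, and by induction $\zeta_j\le1$ for all $j$. At the uniform vector $\lambda R$ equals $d>1$. So the mean distance of $\chi^j$ from the uniform vector is bounded below, uniformly in $j$.

For $d<d_f$ we have $x=0$, so w.h.p.\ $|F|=o(N)$. All but $o(N)$ balls of a given radius are then trees without frozen nodes and with full lists, and their $\psi_i^r$ is uniform. Local convergence completes the proof.
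\end{proof}

\section{Moving inside a state}

We prove Theorem (B). The number $\lim z_r$ turns out to control also the geometry. We work under $\QT$ and draw $\tau$ from $\mu$, so that $\sigma$ and $\tau$ are independent and uniform on $\Omega$.

Draw an arc $i\to j$ if $ij$ is an edge of $H$ and $\tau_i=\sigma_j$. If no arc leaves a set $U$, then the coloring equal to $\tau$ on $U$ and to $\sigma$ elsewhere is legal. So we can go from $\sigma$ to $\tau$ by recoloring the strongly connected components one at a time, starting from the sinks. It is enough to show that w.h.p.\ they have at most $C\ln n$ nodes.

Call a coloring balanced if its class sizes are within $n^{2/3}$ of $n/q$. W.h.p.\ both $\sigma$ and $\tau$ are balanced.

\begin{lemma}\label{paths}
There is $z<1$ such that the following holds for $3\le\ell\le\ln^2n$. On the event that $\sigma$ and $\tau$ are balanced, the expected number of directed paths with $\ell$ nodes is at most $Cnz^\ell$, and that of directed cycles with $\ell$ nodes is at most $Cz^\ell$.
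\end{lemma}

\begin{proof}
By Lemma~\ref{rate} choose $r$ and $z$ with $z_r<z<1$. Let $m$ be a large constant. Given a set $P$ of $\ell$ nodes, we define scores $\varphi_i$ for $i\in P$ in the order of the labels. Delete the other nodes of $P$ and all the nodes found earlier. Explore from $i$, breadth first and one edge at a time, to depth $r$. If more than $m$ nodes are found, stop and let $\varphi_i$ be uniform on $L_i$. Otherwise let $\varphi_i$ be the vector $\psi^r$ of the exploration tree.

The scores depend only on $H$, $L$ and the set $P$. They take finitely many values. Since all lists have at least two colors, $\varphi_i$ is positive on $L_i$.

Under $\QQ$, condition on a balanced $\sigma$, on the edges inside $P$ and on the earlier explorations. Only $O(\ln^2n)$ nodes have been deleted. So the next exploration is within $o(1)$ in total variation of the same exploration of $T_\nu$. For $b\ne a$ we have $\E_a\sqrt{\psi^r(b)/\psi^r(a)}=z_r/((q-1)\nu)$. Hence, if $m$ is large, there is $z''<z$ such that for $b\ne\sigma_i$
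\begin{equation}\label{score}
\text{the conditional mean of }\sqrt{\varphi_i(b)/\varphi_i(\sigma_i)}\text{ is at most }\frac{z''}{(q-1)\nu}.
\end{equation}

Exchanging $\sigma$ and $\tau$ reverses all the arcs and does not change the scores. At the price of a factor two we may therefore count only the directed paths $P=(i_1,\dots,i_\ell)$ with $\prod_{i\in P}\varphi_i(\tau_i)\ge\prod_{i\in P}\varphi_i(\sigma_i)$. On such a path $\tau_{i_k}=\sigma_{i_{k+1}}$ for $k<\ell$, so
\[
1\le C\prod_{k<\ell}\sqrt{\varphi_{i_k}(\sigma_{i_{k+1}})/\varphi_{i_k}(\sigma_{i_k})}.
\]
The right side does not involve $\tau$. Sum it over all the paths of $H$, and use (\ref{tilt}) to take the expectation under $\QQ$. Given a balanced $\sigma$, the expected number of paths is at most $n((q-1)\nu+o(1))^{\ell-1}$. With (\ref{score}) this gives the bound $Cnz^\ell$. A cycle needs one more edge inside $P$, which costs a factor $p=O(1/n)$.
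\end{proof}

Put $\ell_0=\lfloor\ln\ln\ln n\rfloor$. By Lemma~\ref{paths}, w.h.p.\ no directed path has $C\ln n$ nodes, and then every directed cycle has at most $\ell_0$ nodes.

It remains to deal with the edges that carry arcs in both directions. Call their connected components \emph{blocks}. On a block with more than one node, $\sigma$ and $\tau$ differ by the exchange of two colors $a,b$. So the block lies in a component of the graph $H_{ab}$ induced by the nodes with $\sigma_i\in\{a,b\}\subseteq L_i$. This is a bipartite random graph of mean degree $\theta/(q-1)+o(1)<0.7$. Its components have bounded expected size, and w.h.p.\ all have $O(\ln n)$ nodes.

Suppose that a strongly connected component consists of several blocks. Each of them meets an arc of the component whose reverse is absent. This arc lies on a directed cycle with between $3$ and $\ell_0$ nodes. So the component is contained in the union of the cycles of $H$ of length at most $\ell_0$ and of the components of the graphs $H_{ab}$ that meet them. This union has expected size at most $C^{\ell_0}=o(\ln n)$.

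We have shown that w.h.p.\ $\sigma$ can be joined to $\tau$. By Markov's inequality, (\ref{tilt}) and Lemma~\ref{compare}, Theorem (B) holds for $\Omega$. It holds for $\Omega^*$ because $|\Omega|/|\Omega^*|$ is bounded in probability.\qed

\section{Counting the states}

We prove Theorem (C) by a cavity computation of the type introduced in \cite{ASS}. Its usual hypothesis, the factorization of marginals, is supplied by (\ref{factor}). In the list model $\QQ$ put $Z_n=|\Omega|$ and $\Phi_n(p)=\E\ln Z_n$.

Add a node with list $L$, keeping $p$ fixed. To generate its set $A$ of neighbors, first put each old node in a set $A'$ with probability $p$, and then keep those whose color differs from that of the new node. We have
\[
\frac{Z_{n+1}}{Z_n}=\sum_{c\in L}\mu(\tau_k\ne c\text{ for all }k\in A).
\]
This ratio lies between $\mu(\tau=\sigma\text{ on }A')$ and $q$. If the old system has the law $\QT$, the lower bound is at most $t$ with probability at most $t\,\E q^{|A'|}\le Ct$. By (\ref{tilt}), $\ln(Z_{n+1}/Z_n)$ has exponential tails under $\QQ$, uniformly for bounded $np$. Using (\ref{factor}) and local convergence, and then letting $r\to\infty$, we obtain
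\begin{equation}\label{vertex}
\Phi_{n+1}(p)-\Phi_n(p)\to\mathcal V(\nu)\qquad\text{whenever }np/q\to\nu\in(0,\nu_*].
\end{equation}
The same argument applies to the addition of an edge, and gives
\begin{equation}\label{edge}
\frac pn\,\frac{\partial\Phi_n}{\partial p}
=\frac p{n(1-p)}\sum_{i<j}\E\big[{\bf 1}_{\sigma_i\ne\sigma_j}\ln\mu(\tau_i\ne\tau_j)\big]\to\mathcal E(\nu).
\end{equation}
The left sides are uniformly bounded. The limits hold along every sequence with $np/q\to\nu$, so $\mathcal V$ and $\mathcal E$ are continuous on $(0,\nu_*]$.

Summing (\ref{vertex}) over the number of nodes shows that $\Phi_n(p)/n$ tends to $f(\nu)=\nu^{-1}\int_0^\nu\mathcal V$. Integrating (\ref{edge}) shows that $\nu f'(\nu)=\mathcal E(\nu)$. Hence $f=(\nu f)'-\nu f'=\mathcal V-\mathcal E$.

Expose the graph node by node. The change of $\ln Z_n$ when one node is deleted has a bounded second moment, by the tail bound above. So the Efron--Stein inequality gives ${\rm Var}\ln Z_n=O(n)$, and $n^{-1}\ln Z_n\to f(\nu)$ in probability. Since $n/N\to1-x$, Lemma~\ref{compare} gives $N^{-1}\ln|\Omega|\to S$. By Theorem (A) the same holds for $\Omega^*$.

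Finally, consider the uniform model. The sets $\Omega^*$ partition the legal colorings. By (\ref{ckm}), w.h.p.\ there are $\exp(N(S+\Sigma)+o(N))$ legal colorings, and we have just shown that all but a fraction $o(1)$ of them lie in parts of size $\exp(NS+o(N))$. There are therefore $\exp(N\Sigma+o(N))$ such parts. A family of parts that covers a fraction $1-\varepsilon$ of the colorings must contain at least $\exp(N\Sigma-o(N))$ of them.\qed

\section{Recovering a coloring from its whitening}

\subsection{The algorithm}

We use greedy list coloring. Its analysis by differential equations and multitype branching processes goes back to \cite{AMlist,AMoore}. What has to be shown here is that the chains of forced moves stay subcritical, although near $d_f$ they are almost critical from the start.

All white nodes are initially uncolored. When a node receives a color, it enters a queue. To \emph{process} it, we delete its color from the lists of its uncolored neighbors. A neighbor whose list becomes a singleton receives that color at once. The algorithm repeatedly picks one of the $N$ nodes uniformly at random. If this node is white and uncolored, it receives a uniformly random color from its current list, and the queue is processed, by a fixed rule, until it is empty. We call this a \emph{round}.

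Short cycles are treated separately. Let $\ell_0=\lfloor\ln\ln\ln N\rfloor$, and let $A(H)$ be the set of nodes on cycles of $H$ of length at most $\ell_0$. W.h.p.\ $|A(H)|\le\sqrt{\ln N}$, and breadth first search finds this set in time $N^{1+o(1)}$. We try each of its $N^{o(1)}$ list colorings. For each one we process its nodes in an initial round, run the greedy procedure, and test whether the result is legal. W.h.p.\ the total time is $N^{1+o(1)}$.

We shall prove that the run in which $A(H)$ is colored as in $\sigma$ succeeds w.h.p. By Lemma~\ref{compare} we may work under the law $\QQ$ on $N$ nodes.

\subsection{The forced moves stay subcritical}

First replace $A(H)$ by the white nodes of a deterministic set $A$ with $|A|\le\ln N$, colored as in $\sigma$. Reveal the edges from a node to the uncolored nodes only when it is processed. Let $Ny_{a,L}/q$ be the number of uncolored nodes with $\sigma_i=a$ and current list $L$, where $|L|\ge2$. A colored node has type $(a,c)$ if $\sigma_i=a$ and it has received the color $c$.

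Processing a node of type $(a,c)$ creates on average $\lambda y_{b,\{c,e\}}$ nodes of type $(b,e)$, for $b\ne a$ and $e\ne c$. Let $\mathsf M(y)$ be this matrix. Suppose that its spectral radius is bounded away from one from below. Then, until it has touched $N^{0.1}$ nodes, a round is dominated by a subcritical branching process. So the number of nodes it touches has exponential tails up to $N^{0.1}$, whatever its first node.

Up to an error $O(N^{-1/2})$, the expected numbers $m_{a,c}$ of nodes of each type colored in one pick solve
\[
m=\iota+m\,\mathsf M(y),\qquad \iota_{a,c}=\frac1q\sum_{L\ni c}\frac{y_{a,L}}{|L|}.
\]
Let $t$ be the number of picks divided by $N$, and put $\rho_{a,c}=q\lambda\sum_{b\ne a}m_{b,c}$. The drift of $y$ is
\begin{equation}\label{ode}
\dot y_{a,L}=-y_{a,L}-\sum_{c\in L}\rho_{a,c}\,y_{a,L}+\sum_{c\notin L}\rho_{a,c}\,y_{a,L\cup\{c\}} .
\end{equation}
The right side is a smooth function of $y$ where $\mathsf M(y)$ is subcritical.

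\begin{lemma}\label{sub}
Start (\ref{ode}) from the list distribution of $\QQ$. The solution exists for all $t\ge0$, and the spectral radius of $\mathsf M(y(t))$ is at most a constant smaller than one.
\end{lemma}

\begin{proof}
Consider the maximal interval on which the solution is subcritical. By uniqueness the solution is symmetric under permutations of the colors. Write $\rho_{a,a}=\dot\beta$ and $\rho_{a,c}=\dot\alpha$ for $c\ne a$, with $\beta(0)=0$ and $\alpha(0)=\lambda x$. Both functions are non-decreasing. By (\ref{ode}), $e^ty_{a,L}$ is the probability of the set $L$ when $a$ is included with probability $e^{-\beta}$ and each other color independently with probability $e^{-\alpha}$.

Call a type $(a,c)$ right if $c=a$, and wrong otherwise. By symmetry $\mathsf M$ has the same spectral radius as the mean matrix of these two classes. With the parent indexing the row, and right before wrong, this matrix is
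\[
\begin{pmatrix}k&f\\ \varrho k&k+\varrho f\end{pmatrix},\qquad
k=e^{-t-\beta}\bar\kappa(\alpha),\qquad
f=e^{-t}(1-e^{-\beta})\,\frac{q-2}{e^\alpha-1}\,\bar\kappa(\alpha),
\]
where $\bar\kappa(\alpha)=de^{-\alpha}(1-e^{-\alpha})^{q-2}$. It is subcritical if and only if $k<1$ and $\varrho f<(1-k)^2$. At $t=0$ we have $k=\kappa<1$ and $f=0$.

Put $v=\alpha-\alpha(0)$. By Lemma~\ref{numbers}, $(q-2)/(e^\alpha-1)\le2/5$, and hence $(\ln\bar\kappa)'\le-3/5$. So $k$ decreases in time, and $1/\bar\kappa\ge1+3v/5$. This gives
\[
f\le\tfrac25\,\beta\bar\kappa,\qquad v\bar\kappa\le\tfrac53(1-\bar\kappa)\le\tfrac53(1-k).
\]
Let $m_+=q\lambda\,m_{a,a}$ and $m_-=q\lambda\sum_{c\ne a}m_{a,c}$. Then $\dot\beta=m_-$ and $\dot\alpha=m_++\varrho m_-$. The equation for $m$ gives $m_+\ge km_++\varrho km_-=k\dot\alpha$. Hence $\varrho\dot\beta\le(1-k)\dot\alpha$. Since $1-k$ increases, $\varrho\beta\le(1-k)v$. Altogether
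\[
k\le\kappa<1,\qquad \varrho f\le\tfrac25(1-k)\,v\bar\kappa\le\tfrac23(1-k)^2 .
\]
These inequalities confine $(k,f)$ to a compact set of subcritical matrices. So the solution never approaches the boundary of the subcritical region.
\end{proof}

We now use Wormald's theorem \cite[Theorem 5.1]{Wormald} in the following form. Suppose that the counts change by $O(N^{0.1})$ in one step, except with conditional probability $e^{-N^{c_0}}$, and that their conditional mean change is a Lipschitz function of $y$ up to $O(N^{-1/2})$. Then, on a bounded time interval and with probability $1-e^{-N^{c_0}}$ for a smaller $c_0$, the vector $y$ stays within $o(1)$ of the solution of the differential equation.

By Lemma~\ref{sub} the hypotheses hold in a neighborhood of our solution. The initial counts are concentrated, and the initial round touches at most $N^{0.1}$ nodes, both with an error probability of the same form. We follow the process up to a time $T$ with $q\lambda e^{-T}<1/2$. After that a processed node has on average fewer than $1/2$ uncolored neighbors, so all later rounds are subcritical too.

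Let $J_1,J_2,\dots$ be the numbers of nodes colored in the rounds after the initial one. There are at most $N$ such rounds. Put
\[
\Lambda_A=\sum_jJ_j^2\,{\bf 1}_{J_j>\ell_0}.
\]
Stop the process if it leaves the neighborhood above before time $T$, or if a round touches $N^{0.1}$ nodes. The exponential tails and Azuma's inequality then give $\Lambda_A\le CNe^{-c_0\ell_0}+N^{0.9}$ with probability $1-e^{-N^{c_0}}$. This survives a union bound over the $e^{O(\ln^2N)}$ choices of $A$. Since $\Lambda_A\le N^2$ always,
\begin{equation}\label{lambda}
\E\max_{|A|\le\ln N}\Lambda_A=o(N).
\end{equation}

\subsection{No edge is violated}

Return to the run with $A=A(H)$, on the event $|A(H)|\le\ln N$. Suppose that the two ends of an edge $ij$ receive the same color. Then both were colored before either was processed. So they were colored in the same round, and the edge played no role in the run. This was not the initial round, in which every node receives its color under $\sigma$.

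The edge $ij$ and the forced moves of the round form a cycle that avoids $A(H)$. So the round has more than $\ell_0$ nodes. Moreover $i\notin A(H)$, so deleting the edge changes neither $A(H)$ nor the run. A graph with the edge has $p/(1-p)$ times the probability of the same graph without it. Summing over the pairs $i,j$, the expected number of violated edges is at most
\[
\frac p{1-p}\;\E\max_{|A|\le\ln N}\Lambda_A ,
\]
which is $o(1)$ by (\ref{lambda}). This proves Theorem (D).\qed

\section{Conclusions}

For a typical coloring above the freezing threshold, in the planted model or below condensation, the whitening identifies the equilibrium state. It fixes the soft fields as well as the hard ones, almost all the colorings compatible with it lie in one cluster, and the entropy of these colorings is the Bethe entropy. Together with Molloy's theorem on frozen nodes, this gives the correspondence proposed in \cite{Parisi} an asymptotic meaning in that range. Just below $d_f$ the whitening is almost empty, while distant colors still carry information.

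Going back from a typical whitening to a coloring is easy throughout the range. For large $q$ the range includes the degrees between $(1+\varepsilon)q\ln q$ and $\dc$, where no efficient algorithm is known that colors the graph from scratch.

Our results concern the whitenings that carry almost all the colorings. They do not cover the total number of whitenings, which is the subject of survey propagation, nor the uniform model beyond $\dc$. In those cases the relevant whitenings are not distributed as in the planted model, and Lemma~\ref{compare} would need a replacement.

\end{document}
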